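\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qd}{Q_{\mathrm{dir}}}
\newcommand{\Qu}{Q_{\mathrm{und}}}

\title{Worst-Case Efficiency of Local, Centrality-Based Network Protection Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centralities are attractive for allocating protection against a virus because they can be computed locally. We ask how much efficiency local information can guarantee. The setting is the linearized SIS model, with a cost that is affine in the reciprocal of the infection rate and a budget that could fully protect a fraction $r$ of the nodes. Each node reports its unlabeled neighborhood of radius $R\ge1$, and the budget may be divided in any way on the basis of these reports. On strongly connected digraphs, for every $R$, the best worst-case efficiency is exactly that of dividing the budget evenly. On weighted undirected networks it is $\Theta(\min\{1,rR^2\})$, and for fixed $r$ it tends to one as $R$ grows. The constants depend only on the ratio of the largest to the smallest admissible infection rate, and not on the number of nodes, the degrees or the weights. The optimal order is attained by an explicit centrality, which takes $R$ matrix--vector products for each value of one globally tuned parameter.
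\end{abstract}

\section{Introduction}
How much of a network must a computer see before one can decide how much protection it should receive? Its degree is visible in one step, and each further step permits another iteration of a score such as PageRank. The rate at which a virus dies out, however, is set by an eigenvalue of the whole network, and a small overlooked group of nodes can determine it.

Several allocation rules are built on such scores. Borgs et al.\ \cite{BCGS} analyzed antidote given in proportion to degree, and Chung et al.\ \cite{CHT} used PageRank. Zargham and Preciado \cite{ZP} defined the efficiency of an allocation as its share of the best possible improvement in the decay rate. They showed that fully protecting the nodes of highest degree or PageRank can have efficiency zero on digraphs. They also observed that symmetrized scores were less fragile in their examples, and that limited information may still force the use of local heuristics. Saha et al.\ \cite{SAPV} gave bad instances for related edge removal heuristics. These results concern particular scores, and leave open whether some other local score does well on every network.

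With full information the optimum can be computed. Wan et al.\ \cite{WRS} studied it through eigenvalue sensitivities, and Preciado et al.\ \cite{PZEJP} obtained it by geometric programming. Enyioha et al.\ \cite{EJPP} and Mai et al.\ \cite{MBM} gave distributed algorithms for problems of this kind. The latter converges geometrically, with a rate bound that depends on the network. Optimization from a bounded neighborhood was studied by Papadimitriou and Yannakakis \cite{PY}. Kuhn et al.\ \cite{KMW} proved that constant-factor approximation of covering problems requires a radius that grows with the size or the degree of the graph. We are not aware of an earlier near-optimality guarantee for the budgeted protection problem at a radius independent of the network.

We study the best efficiency that \emph{any} strategy can guarantee from unlabeled neighborhoods of radius $R$, with the cost function of \cite{ZP} and with partial protection allowed. On digraphs we find its exact value, which is that of ignoring the network. Our main result is that on undirected networks it has order $\min\{1,rR^2\}$, where $r$ is the fraction of nodes that could be fully protected and the bounds on the infection rates are fixed. A radius of order $r^{-1/2}$ is thus necessary and sufficient for efficiency bounded away from zero, however large or irregular the network is. A second score, using a larger radius that is still independent of the network, brings the efficiency arbitrarily close to one.

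\section{The Network Protection Problem}
We use the mean-field SIS model of Van Mieghem et al.\ \cite{VOK}, with node-dependent infection rates as in \cite{PZEJP}. The optimization problem, the cost and the notion of efficiency are taken from \cite{ZP}.

\subsection{Preliminaries}
A network on $N$ nodes is given by a nonnegative matrix $W$, where $W_{ij}$ is the weight of the edge from $i$ to $j$. It is undirected if $W$ is symmetric. We write $\rho(M)$ for the spectral radius of $M$, abbreviate $\rho=\rho(W)$, and assume $\rho>0$. Inequalities between vectors are entrywise, and $\preceq$ is the semidefinite order.

The spectral radius of a nonnegative matrix $M$ does not increase when entries are lowered or a principal submatrix is taken. If $Mv\le\nu v$ for some $v>0$, then $\rho(M)\le\nu$. If $M$ is also symmetric, then $-\rho(M)I\preceq M\preceq\rho(M)I$, and every $y>0$ satisfies
\begin{equation}\label{schur}
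M\preceq\diag\big((My)_i/y_i\big).
\end{equation}
This is the Schur test. It follows by summing the inequalities $2x_ix_j\le x_i^2y_j/y_i+x_j^2y_i/y_j$ with weights $M_{ij}$.

\subsection{Virus spreading model}
Node $i$ has infection rate $\beta_i\in[\underline\beta,\bar\beta]$, where $0<\underline\beta<\bar\beta$, and all nodes recover at rate $\delta$. The linearized infection probabilities obey $\dot{\mathbf p}=(\diag(\beta)W-\delta I)\mathbf p$. The budget is $rN$ with $0<r<1$, and the rate $\beta_i$ costs
\[
f(\beta_i)=\frac{\underline\beta\,(\bar\beta/\beta_i-1)}{\bar\beta-\underline\beta}.
\]
It is convenient to put
\[
u_i=\bar\beta/\beta_i,\qquad L=\bar\beta/\underline\beta,\qquad b=r(L-1),
\]
so that $f(\beta_i)=(u_i-1)/(L-1)$. With $U=\diag(u)$ and $\lambda(u)=\rho(U^{-1}W)$, the decay rate is $\delta-\bar\beta\lambda(u)$.

\begin{problem}
Minimize $\lambda(u)$ over the \textbf{feasible allocations}, which are the $u\in[1,L]^N$ with $\sum_i(u_i-1)\le bN$.
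\end{problem}

Let $u^*$ be optimal and let $\lambda^*=\lambda(u^*)$. The uniform allocation $(1+b)\one$ is feasible, so
\begin{equation}\label{range}
\rho/L\le\lambda^*\le\rho/(1+b).
\end{equation}
On an undirected network, $\lambda(u)\le\nu$ if and only if $W\preceq\nu U$.

\subsection{Local, Centrality Based Strategies}
\begin{definition}
The \textbf{efficiency} of a feasible allocation is
\[
Q(u)=\frac{\rho-\lambda(u)}{\rho-\lambda^*}\in[0,1].
\]
\end{definition}

Kingman \cite{King} proved that the spectral radius of a nonnegative matrix is log-convex in a parameter if every entry is log-convex or identically zero. This applies to the entries $W_{ij}/u_i$, so $Q$ is concave in $u$.

\begin{definition}
Let $R\ge1$ be an integer. The \textbf{view} of a node is the weighted subnetwork induced by the nodes within distance $R$ of it, with that node marked and all labels erased. Distance ignores edge directions, but the view records them. A \textbf{radius-$R$ strategy} is a map, possibly randomized, from the list of the $N$ views to a feasible allocation. It may depend on $r$ and $L$.
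\end{definition}

Such a strategy may compute any score from a view and then rank or normalize the scores across the network. Greedy protection by degree, or by $R-1$ iterations of PageRank, is a special case. Labels are erased because labeled views could simply be reassembled into the network.

\begin{definition}
$\Qd(r,R)$ is the supremum, over radius-$R$ strategies, of the infimum of the expected efficiency over all strongly connected networks. $\Qu(r,R)$ is defined in the same way for connected undirected networks.
\end{definition}

\section{Analytical Results}
Our impossibility results rest on indistinguishability, as is usual for anonymous networks \cite{Ang}.

\begin{lemma}\label{avg}
Let $T$ be a set of nodes of a network $G$ that all have the same view. For every radius-$R$ strategy there is a relabeling of $G$ on which its expected efficiency is at most the largest efficiency, in $G$, of a feasible allocation that is constant on $T$.
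\end{lemma}
\begin{proof}
Permuting the labels in $T$ leaves the list of views unchanged, so the output $u$ has the same distribution on all these relabelings. Their average expected efficiency is $\mathbb E\,Q(u\circ\sigma)$, where $\sigma$ is an independent uniform permutation of $T$ and $Q$ is evaluated in $G$. By concavity this is at most $Q(\mathbb E[u\circ\sigma])$. The vector $\mathbb E[u\circ\sigma]$ is feasible and constant on $T$.
\end{proof}

\begin{theorem}\label{dir}
For every $R\ge1$,
\[
\Qd(r,R)=q_0:=\frac{rL}{1+r(L-1)},
\]
and the uniform allocation guarantees this value. For each $\Gamma>0$ there is $K=K(\Gamma,r,L)$ such that no radius-$R$ strategy guarantees $q_0+\Gamma$ on unweighted strongly connected digraphs with degrees at most $K$ and at most $KR$ nodes.
\end{theorem}
\begin{proof}
By \eqref{range}, the uniform allocation has efficiency at least $(1-(1+b)^{-1})/(1-L^{-1})=q_0$.

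For the converse take a large integer $D\ge L^2$, and let $n=D(R+1)$ and $m=\lceil n/r\rceil$. The \emph{core} is a cyclic sequence of $n$ layers of $D$ nodes, with all edges from each layer to the next. Fix a core node $o$. Attach a \emph{loop} that starts at $o$, passes through $m$ new layers of $D$ nodes and then $m$ new layers of one node, and returns to $o$. Consecutive layers are again completely joined. The digraph is strongly connected, has $N=nD+m(D+1)$ nodes, and has in- and out-degrees at most $2D$.

For $t\in\{1,L\}$, let $u=t$ on the core and $u=1$ elsewhere. This is feasible because $nD\le rN$. Put $\nu=(D+1)/t\ge\sqrt D$. Set $v=1$ on the core, and define $v$ backward along the loop by $(Wv)_i=\nu v_i$. Then $(Wv)_o=D+D^m\nu^{-2m}\le D+1$, so $U^{-1}Wv\le\nu v$. The core alone has spectral radius $D$. Hence
\[
D\le\rho\le D+1,\qquad \lambda^*\le(D+1)/L.
\]

Let $T$ consist of the core layers more than $R$ steps from the layer of $o$, together with layers $R+1,\dots,m-R$ of the loop. All its nodes have the same view. It omits at most $m+(4R+1)D\le5N/D$ nodes. A feasible $u$ equal to $1+d$ on $T$ therefore has $d\le b/(1-5/D)$. Raise $u$ to $L$ on the $2R+1$ core layers outside $T$. The core block of $U^{-1}W$ then has spectral radius $D$ divided by the geometric mean of the layer values. Thus the original $u$ satisfies $\lambda(u)\ge DL^{-2/D}/(1+d)$, and
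\[
Q(u)\le\frac{D+1-DL^{-2/D}\big(1+\frac{b}{1-5/D}\big)^{-1}}{D-(D+1)/L}.
\]
This bound does not involve $R$ and tends to $q_0$ as $D\to\infty$. Lemma \ref{avg} completes the proof.
\end{proof}

The loop acts as a decoy, like the administrators in the network of \cite{ZP}. It looks like the core, although it needs no protection. An undirected path is a much poorer decoy, since a path of length of order $R$ is already within order $R^{-2}$ of the spectral radius of a long one. It gives the following bounds.

\begin{theorem}\label{upper}
For every $R\ge1$ we have $\Qu(r,R)\le12LrR^2$. If $r\le1/2$, then also
\[
1-\Qu(r,R)\ge\frac{1}{(2L+1)\max\{1,12LrR^2\}}.
\]
\end{theorem}
\begin{proof}
Take a core path with $n$ nodes and $n^2$ decoy paths with $4R$ nodes each, all with unit weights. Join these segments end to end by edges of weight $\gamma>0$. We let $\gamma\to0$ and then $n\to\infty$, using the continuity of eigenvalues. In this limit $\rho\to2$.

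Put $\omega=(L-1)/(6LR^2)$. A decoy has spectral radius
\[
2\cos\frac{\pi}{4R+1}\le2\Big(1-\frac1{6R^2}\Big)\le2(1-\omega).
\]
The core is a vanishing fraction of the nodes and can be fully protected. Since $2/L\le2(1-\omega)$, we get
\begin{equation}\label{optpath}
\lambda^*\le2(1-\omega)+o(1).
\end{equation}
Let $T$ be the set of nodes at distance at least $R$ from both ends of their segment. They have the same view and form at least half of the network. If a feasible $u$ equals $1+d$ on $T$, then $d\le2b$, and the part of the core in $T$ gives
\begin{equation}\label{deep}
\lambda(u)\ge(2-o(1))/(1+d).
\end{equation}
Hence $Q(u)\le2b/\omega+o(1)=12LrR^2+o(1)$, and Lemma \ref{avg} gives the first claim.

For the second, append $2Rn^2$ further segments, each a single edge of weight $w=2(1-\omega)(1+2b)$. In the limit they contain half of the nodes, and $T$ contains a quarter. Fully protect the core and divide the remaining budget evenly among the new nodes. They receive $u_i=1+2b-o(1)\le L$, so \eqref{optpath} still holds. Now $\rho\to\max\{2,w\}$.

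Let $u$ be feasible and constant on $T$, and write $\lambda=\lambda(u)$. Each new edge $ij$ satisfies $u_i+u_j\ge2\sqrt{u_iu_j}\ge2w/\lambda$. Together with \eqref{deep}, the budget constraint gives
\[
\tfrac12(w/\lambda-1)+\tfrac14(2/\lambda-1)\le b+o(1).
\]
That is, $\lambda\ge2(1-\omega)+2\omega/(3+4b)-o(1)$. Therefore
\[
1-Q(u)\ge\frac{2\omega}{(3+4b)\max\{2\omega,4b\}}-o(1).
\]
Since $3+4b\le2L+1$, Lemma \ref{avg} gives the claim.
\end{proof}

We next show that no undirected network is harder than these paths by more than a constant factor. By \eqref{schur}, any positive vector yields a protection profile that certifiably reaches a given eigenvalue, and so does any average of such profiles. The task is to generate, locally, vectors whose average profile is cheap.

The iteration below does this with momentum, in the spirit of Nesterov \cite{Nes}. Its design follows the interpretation of acceleration as a game between online learners, due to Wang and Abernethy \cite{WA}. The difficulty here is that the ratios in \eqref{schur} are very sensitive where $y_i$ is small. Each node compensates with a step size that depends on its own history.

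\begin{definition}\label{acc}
Let $c_k=k(k+1)$, $a_k=Lc_{k+1}^2/2$ and $S=\sum_{k=1}^Rc_k=R(R+1)(R+2)/3$. Fix $\tau\ge0$. Every node starts with $x_0=A_0=1$, $z_0=0$ and $\pi_0=1/2$. For $k=1,\dots,R$ compute
\begin{align*}
y_k&=\sqrt{x_{k-1}^2+c_k\pi_{k-1}},\qquad \ell_k=\frac{\tau Wy_k}{y_k},\\
z_k&=z_{k-1}+c_k(\ell_k-1),\\
\pi_k&=\begin{cases}1,&c_kz_k\ge2a_k,\\[2pt]
\Big[\dfrac{a_k+z_kA_{k-1}}{2a_k-c_kz_k}\Big]_0^1,&\text{otherwise},\end{cases}\\
A_k&=A_{k-1}+c_k\pi_k,\\
\xi_k&=\frac{c_k(\pi_k-\pi_{k-1})}{2y_k},\qquad x_k=y_k+\xi_k.
\end{align*}
Here $[\cdot]_0^1$ is projection onto $[0,1]$, and every operation except the product $Wy_k$ is entrywise. The \textbf{accelerated centrality} is the vector $s(\tau)=\max\{z_R,0\}/S$.
\end{definition}

Squaring $x_k$ gives $x_k^2=x_{k-1}^2+c_k\pi_k+\xi_k^2$. Consequently
\begin{equation}\label{mass}
x_k^2=A_k+\sum_{j\le k}\xi_j^2,\qquad y_k^2\ge A_{k-1}\ge1,
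\end{equation}
and the iteration is well defined. The score of a node is determined by $\tau$ and its view. It is continuous in $\tau$, because the fraction defining $\pi_k$ tends to $+\infty$ as $c_kz_k$ increases to $2a_k$. For $R=1$ it is a thresholded degree, $\max\{\tau(W\one)_i-1,0\}$.

\begin{lemma}\label{key}
Let $W$ be undirected. For every $\tau\ge0$,
\begin{equation}\label{cert}
\tau W\preceq\diag(\one+s(\tau)).
\end{equation}
If $\tau\le1/\lambda^*$, then
\begin{equation}\label{cost}
\frac1N\sum_is_i(\tau)<b+\frac{15L}{R^2}.
\end{equation}
\end{lemma}
\begin{proof}
Write $M=\tau W$. By \eqref{schur}, $M\preceq\diag(\ell_k)$ for each $k$. Averaging with weights $c_k/S$ gives $M\preceq\diag(\one+z_R/S)$, which implies \eqref{cert}.

To prove \eqref{cost}, define at each node
\[
J=\sum_{k=1}^R\big(c_k\pi_k(\ell_k-1)-2L\xi_k^2\big).
\]
We first bound the score of a node by its value of $J$, and then bound the sum of these values over the network.

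\emph{A single node.} Put $\kappa_k=a_k/A_k$ and
\[
F_k(\pi)=\pi z_k+\kappa_k\pi(1-\pi).
\]
For $k\ge1$,
\[
A_kF_k'(\pi_k)=(a_k+z_kA_{k-1})-(2a_k-c_kz_k)\pi_k.
\]
By the definition of $\pi_k$, this is zero if $0<\pi_k<1$, nonpositive if $\pi_k=0$, and nonnegative if $\pi_k=1$. So $\pi_k$ maximizes the concave function $F_k$ on $[0,1]$, and the same holds for $k=0$. Let $\Psi_k=F_k(\pi_k)$. Then $\Psi_0=L/2$ and $\Psi_R\ge\max\{z_R,0\}$. We have the identity
\begin{align}
\Psi_k={}&F_{k-1}(\pi_k)+c_k\pi_k(\ell_k-1)\nonumber\\
&+(\kappa_k-\kappa_{k-1})\pi_k(1-\pi_k).\label{step}
\end{align}
The quadratic $F_{k-1}$ has leading coefficient $-\kappa_{k-1}$, so
\begin{align*}
F_{k-1}(\pi_k)&\le\Psi_{k-1}-\frac{Lc_k^2}{2A_{k-1}}(\pi_k-\pi_{k-1})^2\\
&\le\Psi_{k-1}-2L\xi_k^2,
\end{align*}
where the second inequality uses \eqref{mass}. For the last term of \eqref{step}, put $\zeta=\pi_k/A_k$. Since $A_{k-1}\le A_k$,
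\begin{align*}
(\kappa_k-\kappa_{k-1})\pi_k
&=(a_k-a_{k-1})\zeta-\frac{a_{k-1}c_k\pi_k^2}{A_kA_{k-1}}\\
&\le(a_k-a_{k-1})\zeta-a_{k-1}c_k\zeta^2\\
&\le\frac{(a_k-a_{k-1})^2}{4a_{k-1}c_k}=2L\Big(1+\frac1k\Big)^3.
\end{align*}
Here $a_k-a_{k-1}=2L(k+1)^3$ and $4a_{k-1}c_k=2Lk^3(k+1)^3$. The bound is positive, so it remains valid when the left side is multiplied by $1-\pi_k\in[0,1]$. Summing \eqref{step} gives, at node $i$,
\begin{equation}\label{node}
Ss_i\le J_i+\frac L2+2L\sum_{k=1}^R\Big(1+\frac1k\Big)^3.
\end{equation}

\emph{The whole network.} Since $\tau\le1/\lambda^*$, we have $M\preceq\diag(u^*)\preceq LI$. As $M$ is nonnegative, also $M\succeq-LI$. Expand $x_k=y_k+\xi_k$, and note that entrywise $y_k^2+2y_k\xi_k=x_{k-1}^2+c_k\pi_k$. This gives
\begin{align*}
x_k^\top Mx_k
&\ge\sum_i\ell_{k,i}\big(x_{k-1,i}^2+c_k\pi_{k,i}\big)-L\|\xi_k\|^2\\
&\ge x_{k-1}^\top Mx_{k-1}+c_k\,\ell_k^\top\pi_k-L\|\xi_k\|^2,
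\end{align*}
where the second line uses $M\preceq\diag(\ell_k)$. Sum over $k$ and discard $x_0^\top Mx_0\ge0$ to obtain
\[
\sum_k\big(c_k\ell_k^\top\pi_k-L\|\xi_k\|^2\big)\le x_R^\top Mx_R\le\sum_iu_i^*x_{R,i}^2.
\]
By \eqref{mass}, together with $1\le u_i^*\le L$ and $\pi_{k,i}\le1$,
\[
u_i^*x_{R,i}^2\le L+(u_i^*-1)S+\sum_k\big(c_k\pi_{k,i}+L\xi_{k,i}^2\big).
\]
The last two displays show that $\sum_iJ_i\le LN+SbN$.

Combining this with \eqref{node},
\[
\frac1N\sum_is_i\le b+\frac LS\Big(\frac32+\sum_{k=1}^R2\Big(1+\frac1k\Big)^3\Big).
\]
The first two terms of the last sum are $16$ and $27/4$, and all later terms are below $5$. The expression in the outer parentheses is therefore at most $5(R+3)$. Finally $5(R+3)/S<15/R^2$, because $R(R+3)<(R+1)(R+2)$.
\end{proof}

The profile $\one+s$ may exceed the budget, and some of its entries may exceed $L$. The next lemma repairs both defects. It uses the known convexity of the spectral radius under diagonal scaling of a positive semidefinite matrix (see \cite{Fri}). Put
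\[
t_L=\frac{\sqrt{2L-1}-1}{\sqrt{2L-1}+1}\in(0,1).
\]

\begin{lemma}\label{cap}
Let $W$ be undirected, and suppose $W\preceq\nu\diag(\one+s)$ with $s\ge0$ and $\rho/L\le\nu\le\rho$. For $0<\theta\le1$, the profile $u_i=\min\{L,1+\theta s_i\}$ satisfies
\[
\rho-\lambda(u)\ge\min\{\theta,t_L\}\,(\rho-\nu).
\]
\end{lemma}
\begin{proof}
Scale so that $\rho=1$. Put $t=\min\{\theta,t_L\}$ and $\mu=1-t+t\nu\ge\nu$. The matrix $H=W+I$ is positive semidefinite. For a positive diagonal matrix $\Delta$, the relation $H\preceq\Delta$ is equivalent to $H^{1/2}\Delta^{-1}H^{1/2}\preceq I$, which is a convex condition on $\Delta^{-1}$. It holds for $\Delta=2I$ and for $\Delta=I+\nu\diag(\one+s)$. Hence $H\preceq\diag(h)$, where
\[
\frac1{h_i}=\frac{1-t}2+\frac t{1+\nu(1+s_i)}.
\]
A harmonic mean is at most the corresponding arithmetic mean, so
\[
h_i-1\le\mu+t\nu s_i\le\mu(1+\theta s_i).
\]
Also $h_i\le2/(1-t)$. Using $t\le t_L$ and $\nu\ge1/L$,
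\[
h_i-1\le\frac{1+t}{1-t}\le\sqrt{2L-1}=L-t_L(L-1)\le\mu L.
\]
Thus $W\preceq\mu U$, and $1-\lambda(u)\ge1-\mu=t(1-\nu)$.
\end{proof}

\begin{theorem}\label{main}
On an undirected network, choose $\tau$ so that the average of $s(\tau)$ is $b+15L/R^2$, and allocate
\[
u_i=\min\{L,1+\theta s_i(\tau)\},\qquad\theta=\frac{bR^2}{bR^2+15L}.
\]
This is a radius-$R$ strategy with $Q(u)\ge\min\{\theta,t_L\}$. Consequently, for all $0<r<1$ and $R\ge1$,
\[
\Qu(r,R)=\Theta\big(\min\{1,rR^2\}\big),
\]
with constants depending only on $L$.
\end{theorem}
\begin{proof}
The average score is continuous in $\tau$ and vanishes at $\tau=0$. It is unbounded, since \eqref{cert} gives $N+\sum_is_i\ge\tau\one^\top W\one$. A suitable $\tau$ therefore exists, and it can be chosen from the list of views. The allocation is feasible because $\theta\sum_is_i=bN$.

By \eqref{cost} we must have $\tau>1/\lambda^*$, so \eqref{cert} gives $W\preceq\lambda^*\diag(\one+s)$. By \eqref{range}, Lemma \ref{cap} applies with $\nu=\lambda^*$ and yields the bound on $Q(u)$. The matching upper bound is Theorem \ref{upper}, together with $Q\le1$.
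\end{proof}

\begin{remark}
For $L\ge2$ the law reads $\Qu=\Theta(\min\{1,bR^2\})$ with absolute constants. Theorem \ref{upper} gives $\Qu\le24bR^2$. If $b\ge1$, then $q_0\ge1/2$. If $b<1$, run the strategy with the same $b$ and with $2$ in place of $L$. Apply Lemma \ref{cap} with cap $2$, $s=u^*-\one$, $\theta=1$ and $\nu=\max\{\lambda^*,\rho/2\}$. It shows that lowering the cap retains at least a fraction $t_2/2$ of the optimal improvement.
\end{remark}

The guarantee of Theorem \ref{main} stops at $t_L$, because the cap is imposed after the score has been computed. A slower iteration, a saturated form of Katz centrality \cite{Katz}, respects the cap throughout and removes this limit.

\begin{theorem}\label{near}
Let the network be connected and undirected, and let $R\ge2$. Write $[h]=\min\{L,\max\{1,h\}\}$, put $\eta=\sqrt b/R$, and define, with entrywise division,
\[
h_0=\eta\one,\qquad h_{k+1}=\eta\one+\tau W\big(h_k/[h_k]\big).
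\]
Allocate $u=[h_R]$ for the largest $\tau$ at which this is feasible. This is a radius-$R$ strategy, and
\[
Q(u)\ge1-\frac{1+b}{b}\cdot\frac{1+\ln(L^2R^2/\sqrt b)}{R-1}.
\]
In particular $\Qu(r,R)\to1$ as $R\to\infty$ with $r$ and $L$ fixed.
\end{theorem}
\begin{proof}
The map $h\mapsto h/[h]$ is continuous and nondecreasing. Hence $h_k$ is nondecreasing in $k$, and is continuous and nondecreasing in $\tau$. Each entry of $h_R$ is determined by $\tau$ and a view. For large $\tau$ we have $[h_R]=L\one$, which is infeasible. It therefore suffices to prove feasibility and the efficiency bound at $\tau=(1-1/R)/\lambda^*$. Fix this $\tau$, and put $u=[h_R]$ and $v=h_R/u$.

\emph{Feasibility.} Let $\Sigma=\sum_iu_iv_i^2$. Taking the inner product of $h_R\le h_{R+1}$ with $v$ gives
\begin{equation}\label{sig}
\Sigma\le\eta\sqrt{N\Sigma}+(1-1/R)\sum_iu_i^*v_i^2.
\end{equation}
If $v_i>1$ then $u_i=L$, and if $v_i<1$ then $u_i=1$. Thus $(u_i-u_i^*)(v_i^2-1)\ge0$ for all $i$. Suppose that $\sum_i(u_i-1)>bN$. Then
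\[
\Sigma-\sum_iu_i^*v_i^2\ge\sum_i(u_i-u_i^*)>0,
\]
and \eqref{sig} gives $\Sigma<R^2\eta^2N=bN$. But $v_i\ge1$ whenever $u_i>1$, so $\Sigma\ge\sum_i(u_i-1)>bN$. This is a contradiction.

\emph{Efficiency.} Let $H=\tau U^{-1/2}WU^{-1/2}$, with largest eigenvalue $\mu=\tau\lambda(u)$ and corresponding unit eigenvector $x$. Let $F=\{i:u_i<L\}$. Since $\tau W\preceq LI$,
\[
\mu\le L\sum_ix_i^2/u_i\le1+L\|x_F\|^2.
\]
Suppose first that $\mu>1+1/R$, so that $\|x_F\|^2>1/(LR)$. Let $j\in\{R-1,R\}$ be even. For $k\le R$ we have $[h_k]\le u$, and therefore
\[
h_R\ge h_j\ge\eta(\tau WU^{-1})^j\one.
\]
On $F$ the left side is below $L$. So the $F\times F$ block of $(\tau WU^{-1})^j$ has row sums at most $L/\eta$. This block is diagonally similar to the same block of $H^j$. Since $j$ is even, $H^j\succeq\mu^jxx^\top$. Hence $\mu^j\|x_F\|^2\le L/\eta$, which gives
\[
\ln\mu\le\frac{\ln(L^2R^2/\sqrt b)}{R-1}.
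\]
This also holds when $\mu\le1+1/R$, because $L^2R^2/\sqrt b\ge4$.

Now $\ln(\lambda(u)/\lambda^*)\le\ln\mu+1/(R-1)$. Moreover $\lambda(u)-\lambda^*\le\rho\ln(\lambda(u)/\lambda^*)$, while \eqref{range} gives $\rho-\lambda^*\ge\rho b/(1+b)$. Dividing proves the bound.
\end{proof}

\section{Computational Results}
The figures in this section are evaluations of exact formulas, and no simulation is involved. We use the rates of \cite{ZP}, $\bar\beta=0.5$ and $\underline\beta=0.01$, so that $L=50$ and $t_L\approx0.817$. At the budget $r=1/3$ used there, Theorem \ref{dir} shows that dividing the budget evenly has efficiency at least $25/26$ on every network. Information about the network matters mainly when resources are scarce.

Consider an organization with $10{,}000$ computers. Ten of them read each other's files around a directed ring, and the others form a separate directed chain. The budget can fully protect ten machines, so $r=10^{-3}$ and $b=0.049$. The optimum spends everything on the ring. For $R\le4$, all but at most eight machines have the same view. By Lemma \ref{avg}, no radius-$R$ strategy can guarantee an efficiency above $0.048$, and the uniform allocation already achieves about $0.0477$.

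Now make every link two-way. The chain can sustain the virus and is no longer a decoy. Testing $W\preceq\lambda^*\diag(u^*)$ on $\one$ gives $\lambda^*\ge1.9998/1.049$. The same uniform allocation then has efficiency at least $0.049/0.0491>0.997$.

On an arbitrary undirected network, Theorem \ref{main} guarantees efficiency $1/2$ once $bR^2\ge750$. This gives $R=124$ for $r=10^{-3}$ and $R=392$ for $r=10^{-4}$, whatever the size of the network. The parameter $\tau$ can be located by bisection. Each trial takes $R$ rounds, in which every node sends one number to its neighbors, followed by one network-wide sum. An exact root is not needed. If the average score $\bar s$ is at least $b+15L/R^2$, the proof applies with $\theta=b/\bar s$.

\section{Conclusion}
For the cost function considered here, the worst-case value of unlabeled local information depends on whether contacts are reciprocal. On digraphs, no radius improves on the guarantee of dividing the budget evenly. On undirected networks, the best guarantee grows quadratically with the radius until it reaches a constant, and it then tends to one. This gives a precise counterpart to the observation in \cite{ZP} that symmetry makes heuristics more robust. Our guarantees require the network itself to be symmetric, and by Theorem \ref{dir} symmetrizing a score cannot replace that assumption.

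Two questions remain open. The constants in Theorems \ref{upper} and \ref{main} are far apart. We have also not determined the speed of the final approach to one: for fixed $L$ and $r\le1/2$, our bounds place $1-\Qu(r,R)$ between the orders $R^{-2}$ and $R^{-1}\log R$.

\end{document}
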